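\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{var}}
\newcommand{\Cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\allowdisplaybreaks

\title{The efficiency of exactly unbiased estimators in Gaussian
linear time series models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual estimators for time series models are biased in finite
samples. In this work we determine how much efficiency is lost by
insisting on no bias at all. We consider zero-mean stationary Gaussian
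models with unknown scale, parametric or not, whose spectral densities
form a $\sigma$-compact set and are continuous and positive apart from
a possible power-law zero at the origin. For every parameter that has
an unbiased estimator, we find the smallest asymptotic variance of
exactly unbiased estimators from a single series, and construct one
sequence attaining it throughout the model. It is the Cram\'er--Rao
bound for a possibly enlarged tangent space. We also show that any
tempered statistic of several independent series can be replaced by a
statistic of one longer series with the same expectation.

Long memory and an unknown mean are treated by differencing. In ARMA
and ARFIMA models the bound is the ordinary one wherever the roots are
distinct and the orders exact. However, the memory parameter of
ARFIMA$(p,d,q)$ has no unbiased estimator when $p+q\geq1$. For
fractionally differenced white noise, and for fractional exponential
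models of every order, all sufficiently long series yield an exactly
unbiased and asymptotically efficient estimator of it.
\end{abstract}

\section{Introduction}

Estimators of serial dependence can be seriously biased. This has been
studied for autoregressions since Hurwicz (1950) \cite{Hurwicz}, and
for long memory by Cheung and Diebold (1994) \cite{Cheung}, among
others. The bias matters most when many series are averaged, since it
does not decrease with their number: see Pesaran and Yang (2024)
\cite{Pesaran}. Exact corrections are available for the median
(Andrews (1993) \cite{Andrews}, Zieli\'nski (1999) \cite{Zielinski}).
Estimators that are nearly unbiased in the mean have been found
numerically by M\"uller and Wang (2019) \cite{Muller} and
Montero-Manso and Scharth (2026) \cite{Montero}.

Our starting point is the work of Columbu {\em et al.} (2019)
\cite{Columbu} on the scoring rule of Hyv\"arinen (2005)
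\cite{Hyv05}. Given $n$ independent Gaussian series of length $m$,
they apply the rule to the Wishart matrix SSP of sums of squares and
products. This amounts to fitting the model to
$(n-m-1)\mathrm{SSP}^{-1}$, an exactly unbiased estimator of the
precision matrix. They note that the method is unavailable for a single
series, and their simulations show a loss of efficiency that depends
strongly on the model. We ask whether either limitation is inherent in
unbiased estimation.

For independent observations, Portnoy (1977) \cite{Portnoy} proved
that minimum variance unbiased estimators are asymptotically efficient
in full exponential families, and Pfanzagl (1993) \cite{Pfanzagl}
showed that this can fail in other models. Barankin (1949)
\cite{Barankin} characterised the smallest variance at one parameter
value and one sample size. Analytic functions vanishing on a model were
used to study incomplete exponential families by Linnik (1968)
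\cite{Linnik}. These are the closest results known to us. They do not
answer the question for a single series, which in general has neither
independent blocks nor a useful sufficient statistic.

Our main result identifies the optimal asymptotic variance of exactly
unbiased estimators, under conditions (A1) and (A2) below, and shows
that it is attained at all points of the model simultaneously. A second
result transfers tempered statistics from $n$ series to one. Together
they give exactly unbiased, asymptotically efficient estimators of the
memory parameter when the short-memory part of the spectrum has
exponential form. When that part has ARMA form, with unknown
coefficients, we show that no unbiased estimator exists.

Section~2 sets out the basic notions, and Section~3 states the general
results. Particular models are examined in Section~4, and Section~5
concludes. All proofs of theorems are given in the Appendices.

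\section{Unbiased estimators}

A {\em spectral density} is an even, non-negative, integrable function
$f$ on $[-\pi,\pi]$ that is not almost everywhere zero. Integrals in
$\omega$ are over this interval, and $L^2$ denotes its space of real
even square-integrable functions. We write $\E_f$ for expectation when
$(y_t)$ is the zero-mean stationary Gaussian process with
autocovariances $\gamma_j=\int\cos(j\omega)f(\omega)\,d\omega$. The
covariance matrix $\Gamma_m$ of $(y_1,\ldots,y_m)$ is then positive
definite.

A {\em model} is a non-empty set $\cF$ of spectral densities that is
closed under multiplication by positive constants, so that the scale is
unknown. A parameter $g:\cF\to\R$ is {\em estimable} if, for some $m$,
there is a statistic $\delta(y_1,\ldots,y_m)$ with $\E_f\delta=g(f)$
for every $f\in\cF$.

\subsection{Mean functions}\label{sec:mean}

Because the scale is arbitrary, any such $\delta$ satisfies
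\begin{equation}\label{eq:int}
\int_{\R^m}|\delta(y)|\,e^{-\varepsilon\|y\|^2}dy<\infty
\quad\text{for all }\varepsilon>0 .
\end{equation}
Its {\em mean function} $G(f)=\E_f\delta$ is therefore defined for
every spectral density, inside the model or not. Up to a factor
$(\det\Gamma_m)^{-1/2}$, it is a Laplace transform evaluated at
$\Gamma_m^{-1}$. Hence it is a real-analytic function of
$(\gamma_0,\ldots,\gamma_{m-1})$ on the cone where $\Gamma_m$ is
positive definite. The same is true for an unbiased estimator based on
several independent series.

Let $\cM$ be the vector space of mean functions of single-series
statistics satisfying \eqref{eq:int}, with $m$ arbitrary. For
$G\in\cM$ put
\[
\dot G_f(\omega)=\sum_{j\geq0}\frac{\partial G}{\partial\gamma_j}
\cos(j\omega),\qquad v_G(f)=4\pi\|f\dot G_f\|^2 .
\]
The derivative of $G$ at $f$ in the direction $fh$ is
$\langle f\dot G_f,h\rangle$.

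\subsection{Two tangent spaces}

Suppose the members of $\cF$ are bounded. In a smooth parametric model
$\{f_\theta\}$, the ordinary tangent space $\cS(f)\subset L^2$ is
spanned by the components of $\nabla_\theta\log f_\theta$. The
information per observation is
\[
I(\theta)=\frac1{4\pi}\int
(\nabla_\theta\log f_\theta)(\nabla_\theta\log f_\theta)^\top d\omega ;
\]
see Dahlhaus (1989) \cite{Dahlhaus}. If $G=g$ on $\cF$, the
Cram\'er--Rao bound $\nabla g^\top I^{-1}\nabla g$ equals
$4\pi\|\Pi_{\cS(f)}(f\dot G_f)\|^2$, where $\Pi$ denotes orthogonal
projection.

For any model, we define the {\em unbiased tangent space}
\[
\cT(f)=\bigl\{h\in L^2:\ \langle f\dot H_f,h\rangle=0
\text{ for every }H\in\cM\text{ vanishing on }\cF\bigr\}.
\]
In the parametric case, differentiating $H(f_\theta)=0$ shows that
$\cS(f)\subset\cT(f)$. For an estimable $g$, set
\begin{equation}\label{eq:V}
V(f)=4\pi\bigl\|\Pi_{\cT(f)}(f\dot G_f)\bigr\|^2 ,
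\end{equation}
where $G\in\cM$ agrees with $g$ on $\cF$. The projection does not
depend on the choice of $G$, and $V(f)$ is the infimum of $v_G(f)$ over
all choices.

\section{Gaussian linear time series models}

We consider models satisfying two conditions.
\begin{itemize}
\item[(A1)] Each $f\in\cF$ equals $|1-e^{i\omega}|^{2a}f_0(\omega)$
for some $a\geq0$ and some continuous, strictly positive $f_0$.
\item[(A2)] $\cF$ is a countable union of compact subsets of $L^2$.
\end{itemize}
By (A1), $\log f$ is integrable, so $(y_t)$ is a linear process.
Condition (A2) holds for every model parametrised continuously by an
open subset of a Euclidean space. It also holds for the nonparametric
model of all positive Lipschitz spectral densities. A series with
unknown mean and memory parameter $d<1/2$ is brought within (A1) by
taking first differences, which have $a=1-d$. Differencing does not
change $I(\theta)$.

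\subsection{Asymptotic results for a single time series}

\begin{theorem}\label{th:bound}
Let the model $\cF$ satisfy {\rm(A1)} and {\rm(A2)}, and let $g$ be
estimable.
\begin{itemize}
\item[(a)] If $\delta_T(y_1,\ldots,y_T)$ is unbiased for $g$ for all
large $T$, then
\[
\liminf_{T\to\infty}T\Var_f(\delta_T)\geq V(f)\qquad(f\in\cF).
\]
\item[(b)] There are $T_0$ and estimators
$\widehat g_T(y_1,\ldots,y_T)$, $T\geq T_0$, with finite variance, such
that for every $f\in\cF$
\[
\E_f\,\widehat g_T=g(f),\qquad
T\Var_f(\widehat g_T)\to V(f),
\]
and $\sqrt T\{\widehat g_T-g(f)\}\xrightarrow{\mathcal D}N(0,V(f))$.
\end{itemize}
\end{theorem}

Thus the whole asymptotic cost of unbiasedness lies in the difference
between $\cT(f)$ and $\cS(f)$. In the Lipschitz model only $H=0$
vanishes on $\cF$, so $V=v_G$. This is the nonparametric efficiency
bound of Hasminskii and Ibragimov (1986) \cite{Hasminskii}.

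In place of conditioning on a sufficient statistic, the proof uses the
operators
\begin{equation}\label{eq:D}
D_k=\sum_t(y_{t+k}-y_{t-k})\frac{\partial}{\partial y_t}.
\end{equation}
They are infinitesimal forms of the phase randomisation of Theiler
{\em et al.} (1992) \cite{Theiler}. Applied to a smooth statistic, they
give a statistic that involves only finitely many observations and has
mean exactly zero under every spectral density.

\subsection{From $n$ independent time series to one}

Call a function $\delta$ on a Euclidean space {\em tempered} if
$\int|\delta(y)|(1+\|y\|^2)^{-N}dy<\infty$ for some $N$. This includes
polynomially bounded statistics and integrable scale-invariant ones.

\begin{theorem}\label{th:rep}
Let $\delta$ be a tempered function of $n$ independent zero-mean
Gaussian series $Y_1,\ldots,Y_n$ of length $m$, with a common spectral
density. There are $T$ and a statistic $\delta^*$ of a single series of
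length $T$ such that, for every spectral density $f$,
\[
\E_f\,\delta^*(y_1,\ldots,y_T)=\E_f\,\delta(Y_1,\ldots,Y_n),
\qquad\Var_f(\delta^*)<\infty .
\]
\end{theorem}

No mixing condition is required. In particular, the Wishart estimators
of $\Gamma_m^{-1}$ and of $\log\det\Gamma_m$ have single-series
counterparts, to which Theorem~\ref{th:bound} applies.

\section{Assessment in particular models}

We examine the two families
\begin{align}
f(\omega)&=\frac{\sigma^2}{2\pi}|1-e^{i\omega}|^{-2d}
\frac{|\alpha(e^{i\omega})|^2}{|\phi(e^{i\omega})|^2},
\label{eq:arfima}\\
f(\omega)&=\frac{\sigma^2}{2\pi}|1-e^{i\omega}|^{-2d}
\exp\Bigl\{\sum_{j=1}^p\lambda_j\cos(j\omega)\Bigr\}.\label{eq:fexp}
\end{align}
Here $\phi(z)=1-\sum_{j=1}^p\phi_jz^j$ and
$\alpha(z)=1+\sum_{j=1}^q\alpha_jz^j$ have no zeros in the closed unit
disc. The first is the ARFIMA$(p,d,q)$ model, or the ARMA$(p,q)$ model
if $d=0$ is known. The second is the fractional exponential model
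(Bloomfield (1973) \cite{Bloomfield}, Beran (1993) \cite{Beran}).
Throughout, $\sigma^2$ ranges over $(0,\infty)$, and the other unknown
spectral parameters range over a non-empty open set. Differencing
replaces $d$ by $d-1$, so the next result covers the differences of all
stationary members of either family.

\begin{theorem}\label{th:tangent}
Suppose $d\leq0$ throughout the model, with $d$ known or unknown. Then
$\cT(f)=\cS(f)$ at every point of \eqref{eq:fexp}, and at every point
of \eqref{eq:arfima} where $\phi(z)\alpha(z)$ has $p+q$ distinct zeros.
Hence every estimable parameter has a sequence of exactly unbiased
estimators attaining the Cram\'er--Rao bound asymptotically at all
these points.
\end{theorem}

\subsection{Moving average and ARFIMA models}

In \eqref{eq:arfima} the autocovariances are estimable, but the
coefficients usually are not.

\begin{theorem}\label{th:none}
Consider the Gaussian {\rm ARMA}$(p,q)$ model with $q\geq1$, or the
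Gaussian {\rm ARFIMA}$(p,d,q)$ model with $d<1/2$ unknown and
$p+q\geq1$. Let $\sigma^2$ be unknown, and the mean zero or unknown.
Then no $\phi_j$, no $\alpha_j$, and in the second case not $d$ either,
has an unbiased estimator based on finitely many independent series of
finite length.
\end{theorem}

\subsection{Fractional exponential models}

The position is reversed when the short-memory factor is exponential.

\begin{theorem}\label{th:fexp}
Let a stationary Gaussian series have unknown mean and spectral density
\eqref{eq:fexp}, with $p\geq0$ given, $|d|<1/2$, $\lambda\in\R^p$ and
$\sigma^2>0$. For all $T\geq T_0(p)$ there is an estimator
$(\widehat d_T,\widehat\lambda_T)$, based on one series of length $T$,
that is exactly unbiased at every parameter value. Its covariance
matrix, multiplied by $T$, converges to the $(d,\lambda)$ block of
$I(\theta)^{-1}$. In particular,
\[
\E\,\widehat d_T=d,\qquad
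T\Var(\widehat d_T)\to\Bigl(\sum_{j>p}j^{-2}\Bigr)^{-1}.
\]
\end{theorem}

Score matching enters the proof twice. Applied to the spectral density,
regarded as an unnormalised density in $\omega$, it gives linear
equations for $(d,\lambda)$. Their coefficient matrix is a covariance
matrix, whose inverse is estimated by the Wishart statistic of
\cite{Columbu} and Theorem~\ref{th:rep}.

\subsection{Fractionally differenced white noise}

For $p=0$ the limiting variance in Theorem~\ref{th:fexp} is $6/\pi^2$.
If efficiency is not required, a simple formula suffices. Put
$x_t=y_{t+1}-y_t$, $u_t=x_{t-1}+2x_t+x_{t+1}$ and
$v_t=x_{t+1}-x_{t-1}$.

\begin{theorem}\label{th:closed}
In the Gaussian {\rm ARFIMA}$(0,d,0)$ model with $|d|<1/2$ and unknown
mean and variance, the statistic
\[
\widetilde d=3+\frac{\sum_{t=2}^{T-2}\{(2t-T)v_t-6x_t\}u_t}
{\sum_{t=2}^{T-2}u_t^2}
\]
is exactly unbiased for $d$ when $T\geq5$, and has finite variance when
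$T\geq6$.
\end{theorem}

\subsection{Discussion}

Unbiasedness can have a cost even in an analytic model. Take
\[
f(\omega)=\sigma^2\bigl\{1+\tfrac13\cos\theta\cos\omega
+\tfrac13\cos(\sqrt2\,\theta)\cos2\omega\bigr\},\qquad0<\theta<1 .
\]
A mean function vanishing on this model vanishes for all real $\theta$,
by analyticity. The curve $(\cos\theta,\cos\sqrt2\,\theta)$ is dense in
$[-1,1]^2$, so $\cT(f)$ contains $\cos(j\omega)/f$ for $j=0,1,2$. The
three projections in \eqref{eq:V} that correspond to
$\gamma_0,\gamma_1,\gamma_2$ are therefore linearly independent. They
cannot all lie in the two-dimensional space $\cS(f)$. At every
parameter value, then, $V(f)$ exceeds the Cram\'er--Rao bound for at
least one of these autocovariances.

\section{Conclusions}

For Gaussian models satisfying (A1) and (A2), we have found the best
asymptotic variance compatible with exact unbiasedness. In the standard
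models of Theorem~\ref{th:tangent} it is the ordinary efficiency bound.
The obstacle in those models is existence, and for the memory parameter
this depends on how the short-memory part is described.

The general estimators are obtained by approximation, and we have not
tried to make $T_0$ small or the computation practical. The explicit
estimator of Theorem~\ref{th:closed} is not claimed to be efficient.
All the exact identities use the Gaussian assumption.

\section*{Appendix: Two lemmas}

The first lemma uses the integration by parts device of Malliavin
calculus (Nualart (2006) \cite{Nualart}). Carrying it out along the
fields \eqref{eq:D} makes the weights independent of $f$.

\begin{lemma}\label{lem:exp}
Given $m$ and $N$, there is a measurable family of complex statistics
$e_\zeta$, $\zeta\in\C^m$, all based on the same finite stretch of the
series, such that for every spectral density $f$
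\[
\E_fe_\zeta=\exp(-\tfrac12\zeta^\top\Gamma_m\zeta),\qquad
(\E_f|e_\zeta|^2)^{1/2}\leq C(1+\|\zeta\|)^{-N}e^{C\|\im\zeta\|^2},
\]
where $C$ depends only on $f$, $m$ and $N$.
\end{lemma}

\begin{proof}
Let $F$ be a smooth function of finitely many $y_t$ which, with its
derivatives, grows at most exponentially. Gaussian integration by parts
gives
\begin{equation}\label{eq:zero}
\E_fD_kF=\sum_{s,t}(\gamma_{t+k-s}-\gamma_{t-k-s})\,
\E_f\,\partial_s\partial_tF=0,
\end{equation}
because the coefficients are antisymmetric in $(s,t)$.

Put $K=m+32N$, and let $Z$ be the $m\times K$ matrix with entries
$Z_{tk}=D_{km}y_t=y_{t+km}-y_{t-km}$. Different entries involve
disjoint pairs of observations. So $Z$ has a non-singular Gaussian law,
with density bounded by a multiple of that of independent $N(0,\tau)$
entries, for some $\tau$. Under the latter law,
$\Delta=\det(ZZ^\top)$ is proportional to a product of independent
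$\chi^2$ variables with at least $32N+1$ degrees of freedom. Hence
$\E_f\Delta^{-16N}<\infty$, and any polynomial divided by $\Delta^j$,
$j\leq2N$, has a finite fourth moment.

Let $A=Z^\top(ZZ^\top)^{-1}$. If $F$ depends only on $y_1,\ldots,y_m$,
then $\partial_tF=\sum_kA_{kt}D_{km}F$. If $W$ is a polynomial divided
by $\Delta^j$, with $j\leq2N-2$, it follows that
\[
\E_f(W\partial_tF)=-\E_f\Bigl\{F\sum_kD_{km}(A_{kt}W)\Bigr\}.
\]
Here \eqref{eq:zero} is applied to $FA_{kt}W$. This is justified by
replacing $\Delta$ by $\Delta+\eta$ in the denominator and letting
$\eta\downarrow0$, with dominated convergence. The new weight is a
polynomial divided by $\Delta^{j+2}$. Starting from $W=1$, we obtain
statistics $W_\beta$, free of $f$ and with finite fourth moments, such
that $\E_f\partial^\beta F=\E_f(FW_\beta)$ for all multi-indices
$|\beta|\leq N$.

Expand $(1-i\bar\zeta^\top\nabla)^N=\sum_\beta c_\beta\partial^\beta$,
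so that $c_\beta=O\{(1+\|\zeta\|)^N\}$. This operator multiplies
$e^{i\zeta^\top y}$ by $(1+\|\zeta\|^2)^N$. Therefore
\[
e_\zeta=(1+\|\zeta\|^2)^{-N}e^{i\zeta^\top y}\sum_\beta c_\beta W_\beta
\]
has the same mean as $e^{i\zeta^\top y}$. The bound follows from the
Cauchy--Schwarz inequality.
\end{proof}

Let $\cA$ be the vector space of functions
\begin{equation}\label{eq:rep}
G(f)=\int_{\C^m}\exp(-\tfrac12\zeta^\top\Gamma_m\zeta)\,\nu(d\zeta),
\end{equation}
where $m$ is arbitrary and $\nu$ is a locally finite complex measure
such that, for some $N$,
\begin{equation}\label{eq:growth}
\int(1+\|\zeta\|)^{-N}e^{C\|\im\zeta\|^2}\,|\nu|(d\zeta)<\infty
\quad\text{for every }C .
\end{equation}
The integral \eqref{eq:rep} converges absolutely. We may increase $m$
by appending zeros to $\zeta$.

\begin{lemma}\label{lem:module}
The space $\cA$ is closed under multiplication by polynomials in the
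autocovariances. Its real-valued members are exactly those of $\cM$.
Each of them is the mean function of a statistic having finite variance
under every spectral density.
\end{lemma}

\begin{proof}
Let $G\in\cA$ be real, and take $e_\zeta$ from Lemma~\ref{lem:exp} with
the $N$ of \eqref{eq:growth}. By Minkowski's inequality and Fubini's
theorem, $\operatorname{Re}\int e_\zeta\,\nu(d\zeta)$ is defined almost
everywhere, is square-integrable under every $f$, and has mean $G$.

Conversely, let $\delta$ satisfy \eqref{eq:int}. Choose a function
$\varepsilon(y)\in(0,1]$ tending to $0$ at infinity so slowly that
$\int|\delta|e^{-\varepsilon(y)\|y\|^2/2}dy<\infty$. By Fourier
inversion and a shift of contour, the Gaussian density at $y$ equals
\[
(2\pi)^{-m}\int_{\R^m}
\exp(i\zeta^\top y-\tfrac12\zeta^\top\Gamma_m\zeta)\,d\xi,
\qquad\zeta=\xi+i\varepsilon(y)y .
\]
Thus $\E_f\delta$ has the form \eqref{eq:rep}, with $\nu$ the image of
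$(2\pi)^{-m}\delta(y)e^{i\zeta^\top y}d\xi\,dy$. With $N=m+1$, the
integral in \eqref{eq:growth} is at most a constant times
$\int|\delta|\exp\{-(\varepsilon-C\varepsilon^2)\|y\|^2\}dy$, which is
finite.

It remains to multiply \eqref{eq:rep} by $\gamma_j$, where we may take
$j<m$. Write
$\frac12\zeta^\top\Gamma_m\zeta=\sum_{k<m}s_k(\zeta)\gamma_k$. If
$\zeta(z)=\sum_t\zeta_tz^{t-1}$, then
\[
\zeta(z)\zeta(1/z)=\sum_{k<m}s_k(\zeta)(z^k+z^{-k}).
\]
By unique factorisation, the polynomial map $s:\C^m\to\C^m$ has finite
fibres, and so is open. For $R\geq1$, let $\rho(R)$ be the supremum of
those $r\leq1$ such that, whenever $\|\zeta\|\leq R$, the image under
$s$ of the unit ball about $\zeta$ contains the ball of radius $r$
about $s(\zeta)$. Openness and compactness give $\rho(R)>0$.

We use two standard facts: a positive semialgebraic function on a
half-line is eventually bounded below by a power, and a semialgebraic
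family of non-empty sets has a semialgebraic, hence Borel, selection
(Bochnak {\em et al.} (1998) \cite{Bochnak}). Since $\rho$ is
semialgebraic and non-increasing, there are $\kappa>0$ and $L$ with
$\rho(R)>\kappa R^{-L}$ for all $R\geq1$. Put
$r=\kappa(1+\|\zeta\|)^{-L}$. For $u\in[0,2\pi]$, select $\zeta_u$ with
$\|\zeta_u-\zeta\|\leq1$, $s_j(\zeta_u)=s_j(\zeta)-re^{iu}$, and
$s_k(\zeta_u)=s_k(\zeta)$ for $k\neq j$. By Cauchy's formula,
\[
\gamma_j\exp(-\tfrac12\zeta^\top\Gamma_m\zeta)
=\frac1{2\pi r}\int_0^{2\pi}e^{-iu}
\exp(-\tfrac12\zeta_u^\top\Gamma_m\zeta_u)\,du .
\]
Integrating against $\nu$ gives a representation of $\gamma_jG$ that
satisfies \eqref{eq:growth} with a larger $N$.
\end{proof}

Since $1\in\cM$, every real polynomial in the autocovariances belongs
to $\cM$.

\section*{Appendix: Proof of Theorem \ref{th:bound}}

\paragraph{Lower bound.}
Fix $f\in\cF$, and let $p_0,p_1,\ldots$ be the orthonormal polynomials
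in $e^{i\omega}$ for the weight $f$. We claim that
$w_T=T^{-1}\sum_{j<T}|p_j|^2f$ is uniformly bounded and tends to
$1/(2\pi)$ in $L^1$.

The function $e^{-ij\omega}p_j$ is the transfer function of the
standardised error in predicting $y_0$ from its $j$ predecessors. As
$\log f$ is integrable, this error converges in mean square to the
standardised innovation, whose spectral density is $1/(2\pi)$. This
proves the convergence.

For the bound, let $P$ be a polynomial of degree less than $T$ with
$\int|P|^2f=1$. The function $U(z)=|P(z)|^2|1-z|^{2a}$ is subharmonic
on $\C$, and so is $|z|^{2T-2+2a}U(1/z)$. Their circular means increase
with the radius, so by (A1)
\[
\int U(re^{i\omega})\,d\omega\leq C\max(1,r)^{2T-2+2a}.
\]
Averaging $U$ over the disc of radius $1/T$ about $e^{i\omega}$ gives
$|P(e^{i\omega})|^2f(\omega)\leq C'T$. The maximum of the left side
over $P$ is $Tw_T(\omega)$, and the claim follows.

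Let $h$ be the projection in \eqref{eq:V}. Let $S_T$ be the score of
$(y_1,\ldots,y_T)$ for a perturbation of $\Gamma_T$ in the direction of
the Toeplitz matrix of $fh$. It has the law of
$\frac12\sum_j\ell_j(z_j^2-1)$, where the $z_j$ are independent
standard normal and the $\ell_j$ are the eigenvalues of the matrix
$(\int hp_j\bar p_kf)_{j,k<T}$. By Bessel's inequality and the claim,
\begin{equation}\label{eq:score}
\Var_f(S_T)=\frac12\sum_j\ell_j^2\leq\frac T2\int h^2w_T
=\frac T{4\pi}\{\|h\|^2+o(1)\}.
\end{equation}
Suppose $\delta_T$ is unbiased, with finite variance at $f$ and mean
function $G$. Condition \eqref{eq:int} permits differentiation under
the integral, so
\begin{equation}\label{eq:cov}
\Cov_f(\delta_T,S_T)=\langle f\dot G_f,h\rangle=\|h\|^2 .
\end{equation}
Part (a) follows from the Cauchy--Schwarz inequality.

\paragraph{Choice of mean function.}
Write $\cF$ as an increasing union of compact sets $\mathcal K_j$.
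Each $v_G$ is continuous in the $L^2$ topology, and $\cF$ is separable.
By Lindel\"of's theorem there are $G_1,G_2,\ldots\in\cM$, all equal to
$g$ on $\cF$, such that $V_j=\min_{k\leq j}v_{G_k}$ decreases to $V$
pointwise on $\cF$.

Fix $j$. Take a continuous partition of unity on $\mathcal K_j$
subordinate to the open sets $\{v_{G_k}<V_j+1/(2j)\}$, $k\leq j$. By
the Stone--Weierstrass theorem, it can be approximated uniformly by
polynomials $\pi_k$ in the autocovariances, with $\sum_k\pi_k=1$
identically. By Lemma~\ref{lem:module}, $G=\sum_k\pi_kG_k$ belongs to
$\cM$. It equals $g$ on $\cF$. The $G_k$ coincide there and the
gradients of the $\pi_k$ sum to zero, so on $\cF$ the gradient of $G$
is the $\pi_k$-weighted sum of the gradients of the $G_k$. By convexity
of the squared norm, a close enough approximation gives
\begin{equation}\label{eq:glue}
v_G\leq V_j+1/j\quad\text{on }\mathcal K_j .
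\end{equation}

\paragraph{Choice of statistic.}
For a statistic $\delta$ of a fixed stretch, let $\bar\delta_T$ be the
average of its translates within $y_1,\ldots,y_T$. We construct
$\delta$, with mean function $G$ and finite variance under every $f$,
such that
\begin{equation}\label{eq:goal}
T\Var_f(\bar\delta_T)\leq v_G(f)+1/j
\quad\text{for all }f\in\mathcal K_j\text{ and }T\geq T_j .
\end{equation}

Lemma~\ref{lem:module} provides a statistic $\delta_0(y_1,\ldots,y_m)$
with mean function $G$ that is square-integrable under every $f$. We
may take it even, by averaging over $y\mapsto\pm y$. The $N(0,\Gamma_m)$
densities for $f\in\mathcal K_j$ are bounded by one multiple of some
$N(0,\tau I)$ density. Choose an even polynomial $P$ within $\eta$ of
$\delta_0$ in $L^2\{N(0,\tau I)\}$, and put $R=\delta_0-P$. The
derivatives of $\E_fR$ in the autocovariances are covariances with
scores, and so are $O(\eta)$ on $\mathcal K_j$. Hence the mean function
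$H$ of $P$ satisfies $v_H=v_G+O(\eta)$ there.

An even function has no Hermite component of degree one. Expanding in
canonical coordinates, as in Arcones (1994) \cite{Arcones}, shows that
the covariance of $R$ with its translate by $t$ is at most
$\rho_t^2\Var_f(R)$ in modulus. Here $\rho_t$ is the largest canonical
correlation between the two stretches, and
\begin{equation}\label{eq:canon}
\rho_t^2\leq C\sum_{|s-t|<m}\gamma_s^2\qquad(f\in\mathcal K_j).
\end{equation}
By Parseval's identity, these covariances have absolute sum $O(\eta^2)$,
uniformly on $\mathcal K_j$.

Let $b\geq2$ bound the degree of $P$, and set
$P_k=\{1+D_1^2/(4b^2)\}^kP$. By \eqref{eq:zero}, this even polynomial
also has mean function $H$. Expand $P$ in Wick products under $f$. Its
component of order $r$ has frequency-domain kernel
\[
c_r(\omega_1,\ldots,\omega_r)=\frac1{r!}\sum_{t_1,\ldots,t_r}
\E_f(\partial_{t_1}\cdots\partial_{t_r}P)\,e^{i\sum_lt_l\omega_l}.
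\]
By the antisymmetry used in \eqref{eq:zero}, $D_1$ commutes with
$\sum_{s,t}\gamma_{s-t}\partial_s\partial_t$, and hence with Wick
ordering. It therefore multiplies $c_r$ by $2i\sum_l\sin\omega_l$.
Summing the autocovariances of the translates of $P_k$, we find that $T$
times the variance of their average tends to
\begin{equation}\label{eq:lrv}
2\pi\sum_{\substack{2\leq r\leq b\\ r\text{ even}}}r!\int|c_r|^2
\Bigl\{1-\frac{(\sum_l\sin\omega_l)^2}{b^2}\Bigr\}^{2k}
\prod_{l=1}^rf(\omega_l)\,d\omega_1\cdots d\omega_{r-1},
\end{equation}
where $\omega_r=-(\omega_1+\cdots+\omega_{r-1})$ modulo $2\pi$. For
fixed $k$ the convergence is uniform on $\mathcal K_j$. Indeed
\eqref{eq:canon} applies to the longer stretch, and $\sum_s\gamma_s^2$
converges uniformly on compact subsets of $L^2$.

For $r=2$ the sines cancel. The Gaussian heat equation gives
$c_2(\omega,-\omega)=\dot H_f(\omega)$, so this term of \eqref{eq:lrv}
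is $v_H(f)$. For $r\geq4$ the sum of sines is a non-zero trigonometric
polynomial in $\omega_1,\ldots,\omega_{r-1}$, so the factor in braces
lies in $[0,1)$ almost everywhere. These terms decrease to zero as
$k\to\infty$. They are continuous in $f\in L^2$, by Young's convolution
inequality, so Dini's theorem makes the convergence uniform on
$\mathcal K_j$.

Take $\delta=R+P_k$, choosing first $\eta$ small, then $k$ large, then
$T_j$ large. This proves \eqref{eq:goal}. Arrange that the $T_j$
increase strictly, and for $T_j\leq T<T_{j+1}$ let $\widehat g_T$ be
the average constructed at stage $j$. It is exactly unbiased on all of
$\cF$. By \eqref{eq:glue}, \eqref{eq:goal} and part (a),
$T\Var_f(\widehat g_T)\to V(f)$ for every $f\in\cF$.

\paragraph{Asymptotic normality.}
This limit, with \eqref{eq:score} and \eqref{eq:cov}, shows that
$\sqrt T(\widehat g_T-g)-4\pi S_T/\sqrt T\to0$ in mean square. Split
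$h$ at level $M$ and apply the inequality in \eqref{eq:score} to the
large part. This gives
$\max_j|\ell_j|\leq M+C\sqrt T\,\|h1_{\{|h|>M\}}\|$. Hence
$\max_j|\ell_j|=o(\sqrt T)$, and Lyapunov's theorem applies to
$S_T/\sqrt T$. \qed

\section*{Appendix: Proof of Theorem \ref{th:rep}}

Write $\delta(y)=(1+\|y\|^2)^N\delta_0(y)$ on $\R^{nm}$, with
$\delta_0$ integrable. Its Fourier transform $\widehat\delta_0$ is
bounded. With $\xi=(\xi_1,\ldots,\xi_n)$, $\xi_k\in\R^m$, Fourier
inversion gives
\[
\E_f\delta=(2\pi)^{-nm}\int\widehat\delta_0(\xi)\,(1-\nabla_\xi^2)^N
\exp\Bigl(-\tfrac12\sum_k\xi_k^\top\Gamma_m\xi_k\Bigr)d\xi .
\]
Carrying out the differentiations, we obtain a finite sum of monomials
in the autocovariances multiplied by integrals
\begin{equation}\label{eq:multi}
\int\psi(\xi)\exp\Bigl(-\tfrac12\sum_k\xi_k^\top\Gamma_m\xi_k\Bigr)d\xi,
\end{equation}
in which $\psi$ is polynomially bounded and free of $f$.

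By the Fej\'er--Riesz theorem, the non-negative even trigonometric
polynomial $\sum_k|\xi_k(e^{i\omega})|^2$ equals
$|\zeta(e^{i\omega})|^2$ for some $\zeta\in\R^m$, which we select
semialgebraically. Integrating against $f$ gives
$\sum_k\xi_k^\top\Gamma_m\xi_k=\zeta^\top\Gamma_m\zeta$ for every $f$.
In particular $\|\zeta\|=\|\xi\|$. The image of $\psi\,d\xi$ under
$\xi\mapsto\zeta$ thus satisfies \eqref{eq:growth}, and
\eqref{eq:multi} belongs to $\cA$. Lemma~\ref{lem:module} completes the
proof. \qed

\section*{Appendix: Proof of Theorem \ref{th:tangent}}

Put $a=-d$ and $c=\cos\omega$. Primes denote derivatives in $\omega$,
and a subscript $c$ derivatives in $c$. In both models $f$ solves
\begin{equation}\label{eq:ode}
(1-c)Qf'+P\sin\omega\,f=0\qquad(0<\omega<\pi),
\end{equation}
where $P$ and $Q$ are polynomials in $c$, and $Q$ has no zero in
$[-1,1]$.

In \eqref{eq:fexp} we have $f\propto(1-c)^ae^{\Lambda(c)}$, with
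$\Lambda(c)=\sum_j\lambda_j\cos(j\omega)$. Thus
\[
Q=1,\qquad P=-a+(1-c)\Lambda_c ,
\]
and $u=(a,\lambda)\mapsto P$ is a linear bijection onto the polynomials
of degree at most $p$. In \eqref{eq:arfima} we have
$f\propto(1-c)^aB(c)/C(c)$, with polynomials of degrees at most $q$ and
$p$ normalised by $B(1)=C(1)=1$. Here we take $u=(a,B,C)$, and
\[
Q=BC,\qquad P=-aBC+(1-c)(B_cC-BC_c).
\]
If $d$ is known, omit $a$ from $u$.

For an odd trigonometric polynomial $A$ and an even integrable $k$,
define
\[
L_A(k;P,Q)=\int\bigl[\{A(1-c)Q\}'-AP\sin\omega\bigr]k\,d\omega .
\]
This is linear in $(P,Q)$, and linear in finitely many Fourier
coefficients of $k$. Integration by parts in \eqref{eq:ode} gives
\begin{equation}\label{eq:stein}
L_A(f;P,Q)=0\quad\text{for every }A .
\end{equation}
Conversely, the odd extension of any test function on $(0,\pi)$ is a
$C^1$ limit of such $A$. So \eqref{eq:stein} implies \eqref{eq:ode} in
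the sense of distributions.

\paragraph{The parameter is a rational function.}
Fix a point $f^*$ as in the theorem. We show that there are polynomials
$\mathsf N$ (vector-valued) and $\mathsf D$ in the autocovariances,
with $\mathsf D(f^*)\neq0$, such that $u=\mathsf N/\mathsf D$ at all
points of the model where $\mathsf D\neq0$.

In \eqref{eq:fexp}, take $A=c^j\sin\omega$ for $0\leq j\leq p$. The
coefficient vector of $P$ is then $M^{-1}b$, where
\begin{equation}\label{eq:normal}
M_{jk}=\int c^{j+k}\sin^2\omega\,f\,d\omega,\qquad
b_j=\int\{(1-c)c^j\sin\omega\}'f\,d\omega .
\end{equation}
These are the weighted score matching equations of Hyv\"arinen (2007)
\cite{Hyv07}, with weight $(1-c)^2$. Both $M$ and $b$ are linear in the
autocovariances, and $M$ is positive definite.

In \eqref{eq:arfima}, the zeros of $Q$ at $f^*$ are the $p+q$ distinct
numbers $(z+1/z)/2$, where $z$ runs through the zeros of $\phi\alpha$.
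This map is conformal on $|z|>1$, so $u$ and the scale form a smooth
local coordinate system. Also $P$ vanishes at none of these numbers, so
$P$ and $Q$ are coprime. Since \eqref{eq:ode} determines $P/Q$, the
linear system \eqref{eq:stein} at $f^*$ has a unique solution with
$Q(1)=1$ and both degrees at most $p+q$. Cramer's rule, applied to a
finite subsystem that is non-singular at $f^*$, expresses $(P,Q)$ in the
required form. Then $a=-P(1)$, and $C$ is the unique solution of the
linear system
\[
2(1-c)QC_c=\{(1-c)Q_c-P-aQ\}C,\qquad C(1)=1 .
\]
Finally $B$ is the unique solution of $BC=Q$. Two more applications of
Cramer's rule prove the assertion.

\paragraph{The tangent space.}
Substitute $u=\mathsf N/\mathsf D$ in $L_A(f;P_u,Q_u)$, and multiply by
a power of $\mathsf D$ high enough to give a polynomial divisible by
$\mathsf D$. This polynomial vanishes on the whole model, and it belongs
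to $\cM$ by Lemma~\ref{lem:module}.

Let $h\in\cT(f^*)$ and $k=f^*h$. Let $v$ be the derivative of
$\mathsf N/\mathsf D$ at $f^*$ in the direction $k$. Our polynomial has
derivative zero in that direction, so
\[
L_A(k;P,Q)+L_A(f^*;\partial_vP,\partial_vQ)=0\quad\text{for every }A,
\]
where $\partial_v$ is differentiation in $u$ along $v$. Differentiating
\eqref{eq:stein} within the model shows that $\partial_vf$ satisfies the
same equations as $k$. Hence $k-\partial_vf$ solves \eqref{eq:ode} as a
distribution on $(0,\pi)$. The coefficient $(1-c)Q$ does not vanish
there, so $k-\partial_vf$ is a constant multiple of $f^*$. Thus $h$
differs from $\partial_v\log f$ by a constant, and $h\in\cS(f^*)$. The
last assertion follows from Theorem~\ref{th:bound}. \qed

\section*{Appendix: Proof of Theorem \ref{th:none}}

It suffices to take the mean to be zero. Suppose that an estimator is
unbiased for one of the listed parameters, and let $G$ be its
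expectation. The autocovariances of \eqref{eq:arfima} are real-analytic
on the connected set where $\phi$ has no zero in the closed unit disc,
$(\alpha_1,\ldots,\alpha_q)$ is arbitrary in $\R^q$, $\sigma^2>0$, and
$-\infty<d<1/2$ (or $d=0$ in the ARMA case). By
Section~\ref{sec:mean}, $G$ equals the chosen parameter on this entire
set. We obtain a contradiction in each case. Below, $\chi$ is a fixed
polynomial of exact degree $j-1$, with $\chi(0)=1$ and no zero in the
closed unit disc.

For $\alpha_j$, the choices $\alpha(z)=1+2z^j$, $\sigma^2=1$ and
$\alpha(z)=1+z^j/2$, $\sigma^2=4$ give the same $f$.

For $\phi_j$ when $q\geq1$, take $\phi(z)=(1-rz)\chi(z)$ and
$\alpha(z)=1-rz$, with $|r|<1$. Then $f$ does not depend on $r$, while
$\phi_j$ is a non-zero multiple of $r$.

For $d$ when $q\geq1$, the choices $d=0$, $\alpha(z)=1-z$ and $d=-1$,
$\alpha(z)=1$ give the same $f$.

For $d$ or $\phi_j$ when $d$ is unknown and $p\geq1$, take $d=-1$ and
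$\phi(z)=(1-rz)\chi(z)$, and let $r\uparrow1$. The ratio
$|1-e^{i\omega}|/|1-re^{i\omega}|$ is bounded and tends to $1$ almost
everywhere. So the autocovariances converge to those for $d=0$,
$\phi=\chi$. Neither $d$ nor $\phi_j$ converges to its value at that
point, contradicting the continuity of $G$. \qed

\section*{Appendix: Proof of Theorem \ref{th:fexp}}

We work with the differenced series. It has mean zero, its model
satisfies (A1) and (A2), and $(d,\lambda)$ is an affine function of the
vector $M^{-1}b$ in \eqref{eq:normal}.

The matrix $M$ is the covariance matrix of the outputs of the $p+1$
real finite filters with transfer functions $ic^j\sin\omega$. Form the
Wishart matrix SSP of these outputs from $p+3$ independent series. Then
$\E_f\,\mathrm{SSP}^{-1}=M^{-1}$. One further series provides a vector
$\widehat b$ of quadratic forms with mean $b$. The statistic
$\mathrm{SSP}^{-1}\widehat b$ has mean $M^{-1}b$. It is homogeneous of
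degree zero and integrable under white noise, hence tempered. By
Theorem~\ref{th:rep}, $d$ and the $\lambda_j$ are estimable from a
single series.

Theorems~\ref{th:bound} and~\ref{th:tangent} now give an exactly
unbiased and asymptotically efficient estimator of each component. Let
$\Sigma$ be a limit point of $T$ times their covariance matrix, and $J$
the $(d,\lambda)$ block of $I^{-1}$. Applying
Theorem~\ref{th:bound}(a) to linear combinations shows that $\Sigma-J$
is positive semidefinite. Its diagonal is zero, so $\Sigma=J$.

Finally, $\partial_d\log f=2\sum_{j\geq1}j^{-1}\cos(j\omega)$.
Projecting out $1,\cos\omega,\ldots,\cos(p\omega)$ leaves the
information $\sum_{j>p}j^{-2}$ for $d$. \qed

\section*{Appendix: Proof of Theorem \ref{th:closed}}

The argument rests on an infinitesimal self-similarity, related to the
discrete-time dilations of Zhao and Rao (1998) \cite{Zhao}. Let
$f\propto|1-e^{i\omega}|^{2-2d}$ be the spectral density of $(x_t)$,
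and let $U=2+2\cos\omega$. Direct differentiation gives
\[
(2Uf\sin\omega)'=\{(3-d)U-6\}Uf .
\]
Multiplying by $e^{i(s-t)\omega}$ and integrating by parts, we obtain
\[
(s-t)\Cov(v_s,u_t)+\Cov(3u_s-6x_s,u_t)=d\Cov(u_s,u_t).
\]
The first covariance is odd in $s-t$, and the other two are even. Put
$w_t=(2t-T)v_t-6x_t+3u_t$ for $2\leq t\leq T-2$, so that
$\widetilde d=u^\top w/\|u\|^2$. The matrices $C=\E(wu^\top)$ and
$\Sigma=\E(uu^\top)$ then satisfy $C+C^\top=2d\,\Sigma$.

The vector $u$ is non-singular Gaussian of dimension $T-3$, so
$\E\|u\|^{-r}<\infty$ for $r<T-3$. Since
$|\widetilde d|\leq\|w\|/\|u\|$, H\"older's inequality gives a finite
mean for $T\geq5$ and a finite variance for $T\geq6$. The matrix
$\E(uu^\top/\|u\|^2)$ is diagonal in an eigenbasis of $\Sigma$, so
$W=\Sigma^{-1}\E(uu^\top/\|u\|^2)$ is symmetric. As
$\E(w\mid u)=C\Sigma^{-1}u$, we conclude that
$\E\,\widetilde d=\tr(CW)=d\tr(\Sigma W)=d$. \qed

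\end{document}
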